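# Memory and Feedback in the Optimal Control of Mean-field Stochastic Differential Equations with Jump Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We consider one-dimensional controlled jump diffusions with finite jump intensity and bounded coefficients, in which the law of the state enters only through its expected value. We ask whether, without convexity, an optimal control can be chosen as a function of time and of the current state. Let the diffusion coefficient be smooth, uniformly positive and uncontrolled. Suppose that two control values give different drifts at the initial point, both with and without the jump compensator. We construct a smooth cost for which an optimal control exists but no feedback is optimal. If the drifts differ everywhere, the cost can be chosen so that the current state predicts the optimal action hardly better than a coin toss. In the other direction, for a finite control domain and smooth data, a generic time-independent perturbation of the running cost makes optimal controls exist and makes all of them feedbacks. Genericity holds in $C^2$ for jump sizes of any law, and in $C^\infty$ when they have a smooth density.*

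**Keywords:** *Mean-field SDEs. Jump processes. Nonconvex control domain. Feedback controls. Existence of optimal controls. Generic properties.*

## 1. Introduction

This paper concerns the controlled mean-field equation

$$
\begin{aligned}
dx^u(t)={}&f(t,x^u(t),\mathbb E x^u(t),u(t))\,dt+\sigma(t,x^u(t),\mathbb E x^u(t),u(t))\,dW(t)\\
&+\int_\Theta g(t,x^u(t_-),u(t),\theta)\,N(d\theta,dt),\qquad x^u(s)=\zeta\in\mathbb R,
\end{aligned}\tag{1.1}
$$

where $W$ is a real Brownian motion and $N$ is a compensated Poisson measure with intensity $\mu(d\theta)dt$. The cost is

$$
J(u)=\mathbb E\Big[h(x^u(T),\mathbb Ex^u(T))+\int_s^T\ell(t,x^u(t),\mathbb Ex^u(t),u(t))\,dt\Big].\tag{1.2}
$$

Let $\mathcal U$ be the set of processes that are predictable for the filtration of $(W,N)$ and take values in a Borel set $\mathbb A\subset\mathbb R$. We call $u^*\in\mathcal U$ optimal when

$$
J(u^*)=\min_{u\in\mathcal U}J(u).\tag{1.3}
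$$

A control is a *feedback* if $u(t)=\alpha(t,x^u(t_-))$ almost everywhere, for some Borel function $\alpha$. The law of the state is a deterministic function of time, so allowing $\alpha$ to depend on it would add nothing.

The usual existence theorems of stochastic control assume the Filippov–Roxin convexity condition; see El Karoui et al. [6]. Davis [4] and Bismut [1] showed that this condition is unnecessary for classical diffusions with nondegenerate, uncontrolled noise. In the Markovian case, any measurable minimizer of the Hamiltonian is then an optimal feedback.

For nonconvex control domains, maximum principles were given by Tang and Li [20] for jump processes, by Buckdahn et al. [3] for mean-field diffusions, and by Hafayed and Abbas [8] for problem (1.1)–(1.3). These works take an optimal control as given. Ma et al. [16] have recently shown that the quadratic jump term of [20], which also appears in [8], must in general be replaced by a nonlocal term. We do not use these principles.

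For mean-field diffusions, Lacker [11] obtained optimal randomized feedbacks, and ordinary ones under convexity. The recent existence theorem of Lu and Wang [15] for strict controls with jumps also assumes convexity. In discrete time, randomization can be necessary (Motte and Pham [18]). It is not necessary if the horizon is finite, the initial and transition laws have no atoms, and the interaction is through the mean. Indeed, only finitely many expectations must then be preserved, and the theorem of Feinberg and Piunovskiy [7], which goes back to Dvoretzky et al. [5], supplies a nonrandomized Markov policy.

We ask whether the same is true of (1.1)–(1.3). Nondegenerate noise removes the atoms, and only one number must be preserved at each time, so one might expect a positive answer. We prove three results.

- A smooth cost can force all optimal controls to have the same state law, wherever two given control values have different drifts, outside a set of times of small measure. Here $\sigma$ may be controlled and degenerate (Theorem 3.1).
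- The answer is negative. Let $\sigma$ be uniformly positive and uncontrolled, and let two control values have different drifts at the initial point, with and without the compensator. Then some smooth cost has optimal controls but no optimal feedback (Theorem 3.2).
- Such costs are exceptional. For the same kind of noise, finite $\mathbb A$ and smooth data, optimal controls generically exist and are all feedbacks, with no convexity assumption (Theorem 3.3).

Several ideas are borrowed. Smooth data built from complicated closed sets were used by Sussmann [19] to produce irregular optimal controls. Lemma 3.4 is a form of the principle that a mean-field optimum is an equilibrium of a potential game [13, 2]. Differentiating a switching function is the classical way to study singular arcs, and our $C^\infty$ category argument is modelled on Morgenstern [17].

Section 2 fixes the setting. Section 3 states and proves the results. The standard facts that we quote are collected in the Appendix.

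## 2. Assumptions and statement of the control problem

The measure $\mu$ is finite, and $(\mathcal F_t)$ is the augmented filtration of $(W,N)$. A *weak control* is a predictable $\mathbb A$-valued process on any filtered space carrying such a pair $(W,N)$.

For finite $\mathbb A$, a *relaxed control* is a predictable process $\pi_t$ of probabilities on $\mathbb A$, again on any such space. The drift, the compensator and the running cost are averaged under $\pi_t$. At a jump, the action is drawn from $\pi_t$ by means of an additional independent uniform mark. Every weak control is thus a relaxed control.

**Basic notations.**

1. $m^u(t)$ and $\rho^u_t$ are the mean and the law of $x^u(t)$. For $u^*$ we write $x^*,m^*,\rho^*$.
2. $b=f-\int_\Theta g\,d\mu$ is the drift between jumps, and $a=\sigma^2$.
3. Given distinct $u_0,u_1\in\mathbb A$ and a coefficient $\Phi$, we write $\Phi^{u_i}=\Phi(\cdot,u_i)$ and $\delta\Phi=\Phi^{u_1}-\Phi^{u_0}$. We set $\operatorname{sg}(u_1)=1$ and $\operatorname{sg}(u_0)=-1$.
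4. $\mathcal U_2$ is the set of $\{u_0,u_1\}$-valued controls in $\mathcal U$. It is complete for the distance $d(u,u')=\int_s^T\mathbb P(u(t)\ne u'(t))\,dt$.
5. Given a time grid of mesh $\Delta$, the last grid point strictly before $t$ is $\underline t$.
6. $|B|$ is the Lebesgue measure of $B$. The space $C_b^k$ consists of functions with bounded continuous derivatives of orders $0$ to $k$. The space $W^{1,2}_{2,\rm loc}$ consists of functions $F$ with $F,F_t,F_x,F_{xx}\in L^2_{\rm loc}$.

**Basic assumptions.** Hypothesis (H1) is always in force. The others are invoked when needed.

**(H1)** The functions $f,\sigma,g$ are bounded, Borel, continuous in $t$, and Lipschitz in $(x,y)$ uniformly in the other variables.

**(H2)** The function $\sigma$ does not depend on $u$, is $C_b^2$ in $(t,x,y)$, and satisfies $\sigma\ge\sigma_0>0$.

**(H3)** The set $\mathbb A$ is finite. The functions $f,\sigma,g,\ell,h$ are $C_b^\infty$ in $(t,x,y)$, uniformly in $\theta$.

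**(H4)** The image of $\mu$ under $g(t,x,u,\cdot)$ has a density $\kappa(t,x,u,z)$ that is $C_b^\infty$ in $(t,x,z)$. The case $\mu=0$ is included.

Under (H1), equation (1.1) has a unique solution for each control, and

$$
\dot m^u(t)=\mathbb Ef(t,x^u(t),m^u(t),u(t))\ \text{ a.e.},\qquad \mathbb E|x^u(t)-x^u(r)|^2\le C|t-r|.\tag{2.1}
$$

The Itô isometry and Gronwall's lemma give

$$
\mathbb E|x^u(t)-x^{u'}(t)|^2\le C\int_s^t\mathbb P(u(r)\ne u'(r))\,dr.\tag{2.2}
$$

The constants do not depend on the controls. A rule that defines $u(t)$ from $x^u(\underline t)$ and a given predictable process always yields a control in $\mathcal U$, by induction over the grid.

## 3. Memory and Feedback for Optimal Controls

Our results are the following three theorems.

**Theorem 3.1.** *(The mean determines the law.) Let (H1) hold, and fix distinct $u_0,u_1\in\mathbb A$. Let $\bar u\in\mathcal U_2$ and $\varepsilon>0$. There exist $u^*\in\mathcal U_2$ with $d(u^*,\bar u)\le\varepsilon$, a Borel set $K\subset[s,T]$ with $|[s,T]\setminus K|\le\varepsilon$, and a nonnegative $\ell\in C_b^\infty(\mathbb R^4)$ such that, for $h=0$:*

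*(a) $J(u^*)=0$, so that $u^*$ is optimal;*

*(b) every weak control $u$ with $J(u)=0$ takes its values a.e. in $\{u_0,u_1\}$, has mean $m^*$, and satisfies*

$$
\rho^u_t=\rho^*_t\quad\text{on }\{x:\delta f(t,x,m^*(t))\ne0\},\qquad t\in K.\tag{3.1}
$$

**Theorem 3.2.** *(Memory can be necessary.) Let (H1) and (H2) hold. Suppose that $\delta f\neq0$ and $\delta b\ne0$ at $(s,\zeta,\zeta)$ for some $u_0,u_1\in\mathbb A$. For every $\varepsilon\in(0,\frac12)$ there exist $T_1\in(s,T]$ and $\ell\in C_b^\infty(\mathbb R^4)$ with the following property. For $h=0$, the minimum in (1.3) is attained, and every optimal control $u$, even a weak one, satisfies*

$$
\frac1{T_1-s}\int_s^{T_1}\mathbb P\big(u(t)=\alpha(t,x^u(t))\big)\,dt\le\frac12+\varepsilon\tag{3.2}
$$

*for every Borel function $\alpha$. In particular, no feedback is optimal. If $\delta f$ and $\delta b$ vanish nowhere, one can take $T_1=T$.*

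The theorem applies with $T_1=T$ to $dx=u\,dt+dW$, $\mathbb A=\{-1,1\}$, with or without uncontrolled jumps. When $\mathbb A$ has two points, the constant $\frac12$ cannot be lowered, since one of the two constant functions $\alpha$ achieves at least $\frac12$.

We say that the problem has **property (F)** if the minimum in (1.3) is attained and every optimal control is a feedback.

**Theorem 3.3.** *(Feedbacks suffice generically.) Let (H1)–(H3) hold, and replace $\ell$ by $\ell+\psi(x,u)$. Then (F) holds:*

*(a) for all $\psi$ in a dense $G_\delta$ subset of $C_b^2(\mathbb R)^{\mathbb A}$ that depends only on $\mathbb A$;*

*(b) for all $\psi$ in a dense $G_\delta$ subset of $C_b^\infty(\mathbb R)^{\mathbb A}$, if (H4) holds;*

*(c) for $\psi=\sum_{k=1}^3(p_k\cos kx+q_k\sin kx)$ and Lebesgue almost every $(p,q)\in\mathbb R^6$, if $\mu=0$ and $f(t,x,y,\cdot)$ is injective for all $(t,x,y)$.*

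**Remark 3.1.** By (a), feedbacks come arbitrarily close to the infimum under (H1)–(H3). In that setting, Theorem 3.2 describes a failure of attainment, and there is no gap between the values.

The proofs use six lemmas. The first inserts into a given control a family of short time windows, in each of which the control tests the state against a threshold.

**Lemma 3.1.** *Let $\bar u\in\mathcal U_2$ and $\varepsilon>0$. There exist $u^*\in\mathcal U_2$ with $d(u^*,\bar u)\le\varepsilon$, numbers $c_n$, and disjoint, possibly empty, open intervals $G_n\subset(s,T)$ of total length at most $\varepsilon$, such that*

$$
\operatorname{sg}(u^*(t))\,(x^*(t)-c_n)\ge-2^{-n}\quad\text{a.e. on }G_n\times\Omega.\tag{3.3}
$$

*Moreover, let $K=(s,T)\setminus\bigcup_n\overline{G_n}$. For each $t\in K$ and $c\in\mathbb R$ there is a subsequence along which $G_n\ne\emptyset$, $\sup_{r\in G_n}|r-t|\to0$ and $c_n\to c$.*

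**Proof.** Let $(U_n,c_n)_{n\ge1}$ list all pairs consisting of an open subinterval of $(s,T)$ with rational endpoints and a rational number, each pair infinitely often. At step $n$ we choose a nonempty open interval $G_n$ whose closure lies in $U_n\setminus\bigcup_{k<n}\overline{G_k}$. If that set is empty, we put $G_n=\emptyset$. It is not empty when $U_n$ meets $K$, so the last assertion holds however short the intervals are.

Once $G_1,\dots,G_k$ are chosen, put $\beta_{n,k}=2^{-n}-2^{-k}$ and

$$
D_k(u)=\sum_{n\le k}\int_{G_n}\mathbb P\big[\operatorname{sg}(u(t))(x^u(t)-c_n)<-\beta_{n,k}\big]\,dt .
$$

Let $\eta=2^{-k-2}$, so that $\beta_{n,k+1}=\beta_{n,k}+2\eta$. Given $u\in\mathcal U_2$ and a grid of mesh $\Delta$, define $u'\in\mathcal U_2$ as follows. If $t\in G_n$ with $n\le k$, and

$$
\operatorname{sg}(u(t))\,(x^{u'}(\underline t)-c_n)<-\beta_{n,k}-\eta,
$$

let $u'(t)$ be the action opposite to $u(t)$. Otherwise let $u'(t)=u(t)$.

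On these windows we then have $\operatorname{sg}(u'(t))(x^{u'}(\underline t)-c_n)\ge-\beta_{n,k}-\eta$. Hence $u'$ can violate the tolerance $\beta_{n,k+1}$ only if $|x^{u'}(t)-x^{u'}(\underline t)|>\eta$. By (2.1),

$$
D_{k+1}(u')\le C_k\Delta+|G_{k+1}|.\tag{3.4}
$$

If $u'(t)\ne u(t)$, then either $u$ violates the tolerance $\beta_{n,k}$ at time $t$, or $|x^{u'}(\underline t)-x^u(t)|>\eta$. By (2.1) and (2.2), the function $Q(t)=\int_s^t\mathbb P(u'\ne u)\,dr$ therefore satisfies

$$
Q(t)\le D_k(u)+C\eta^{-2}\int_s^t(\Delta+Q(r))\,dr.
$$

Gronwall's lemma gives

$$
d(u,u')\le C_k\,(D_k(u)+\Delta).\tag{3.5}
$$

In (3.4) and (3.5), the constant $C_k\ge1$ depends only on $k$ and the data.

Set $\gamma_k=\varepsilon2^{-k-1}/C_k$. Take $v_1=\bar u$ and $|G_1|\le\gamma_1$, so that $D_1(v_1)\le\gamma_1$. Suppose $D_k(v_k)\le\gamma_k$. Choose

$$
\Delta\le\min\{\gamma_k,\gamma_{k+1}/(2C_k)\},\qquad |G_{k+1}|\le\gamma_{k+1}/2,
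$$

and let $v_{k+1}=v_k'$. Then $D_{k+1}(v_{k+1})\le\gamma_{k+1}$ and $d(v_k,v_{k+1})\le\varepsilon2^{-k}$.

Thus $v_k$ converges to some $u^*\in\mathcal U_2$ with $d(u^*,\bar u)\le\varepsilon$, and the states converge by (2.2). Since $D_k(v_k)\to0$ and $\beta_{n,k}\le2^{-n}$, Fatou's lemma along an a.e. convergent subsequence gives (3.3). ∎

The next lemma provides a fair coin, read from the recent past of $W$, which the current state cannot predict under any control. For $\tau\in(0,1)$, define $v^\tau(t)=u_1$ if $t\ge s+2\tau$ and

$$
W(t)-2W(t-\tau)+W(t-2\tau)>0,
$$

and $v^\tau(t)=u_0$ otherwise.

**Lemma 3.2.** *Let (H1) and (H2) hold, and let $x$ be the state of any weak or relaxed control. For $t\ge s+2\tau$, every Borel function $\alpha$ and every Borel set $B$,*

$$
\mathbb P\big(v^\tau(t)=\alpha(x(t))\big)\le\tfrac12+C\tau^{1/4},\qquad
\mathbb P(x(t)\in B)\le C\big(|B|\tau^{-1/2}+\tau^{1/2}\big),\tag{3.6}
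$$

*where $C$ depends only on the data. In particular, $x(t)$ has a density for every $t>s$.*

**Proof.** Let $m$ be the mean of $x$, and set $Z(t)=\int_\zeta^{x(t)}dz/\sigma(t,z,m(t))$. For fixed $t$, this is a deterministic bi-Lipschitz function of $x(t)$. By Itô's formula, between jump times we have $dZ=d\widetilde W$, where

$$
\widetilde W=W+\int_s^\cdot\beta(r)\,dr,\qquad |\beta(r)|\le C(1+|x(r)|).
$$

Put $t_0=t-2\tau$. With probability at least $1-2\mu(\Theta)\tau$ there is no jump in $(t_0,t]$, and then $Z(t)=Z(t_0)+\widetilde W(t)-\widetilde W(t_0)$.

The second differences of $W$ and $\widetilde W$ differ by at most $\int_{t_0}^t|\beta|\,dr$, which has expectation at most $C\tau$. The second difference of $W$ is a centred Gaussian variable of variance $2\tau$. Comparing both quantities with $\tau^{3/4}$ shows that the two second differences have the same sign, except with probability at most $C\tau^{1/4}$.

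By Lemma A2, the law of $(Z(t_0),\widetilde W(t_0+\cdot)-\widetilde W(t_0))$ on $[0,2\tau]$ is within $C\tau^{1/2}$, in total variation, of that of $(Z(t_0),W')$, where $W'$ is an independent Brownian motion. The sign of $W'(2\tau)-2W'(\tau)$ is fair and independent of $Z(t_0)+W'(2\tau)$. The latter variable has a density bounded by $\tau^{-1/2}$. This proves (3.6). For $|B|=0$, let $\tau\to0$. ∎

**Lemma 3.3.** *Let (H1) and (H2) hold. Let $u,u^*$ be $\{u_0,u_1\}$-valued weak controls with the same mean $m^*$. Suppose that their state laws agree on an open interval $I$ for all $t$ in a Borel set $K$. Put*

$$
\vartheta_t(dx)=\mathbb P(u(t)=u_1,\ x^u(t)\in dx)-\mathbb P(u^*(t)=u_1,\ x^*(t)\in dx).
$$

*Then, for a.e. $t\in K$, the measure $\delta b(t,x,m^*(t))\,\vartheta_t(dx)$ has a density on $I$ whose variation, as a function, is at most $4\mu(\Theta)$.*

**Proof.** Let $\phi\in C_c^\infty(I)$. The function $t\mapsto\int\phi\,d(\rho^u_t-\rho_t^*)$ is Lipschitz and vanishes on $K$, so its derivative vanishes a.e. on $K$. Compute this derivative by Itô's formula. The terms $b^{u_0}\phi'+\frac12a\phi''$ cancel, because the laws agree on $I$. Each of the two jump terms is bounded by $2\mu(\Theta)\|\phi\|_\infty$. Hence

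$$
\Big|\int\phi'\,\delta b\,d\vartheta_t\Big|\le4\mu(\Theta)\|\phi\|_\infty\quad\text{for a.e. }t\in K.
$$

A countable family of test functions that is dense for the $C^1$ norm gives one exceptional set for all $\phi$. Outside that set, the distributional derivative of $\delta b\,\vartheta_t$ on $I$ is a measure of mass at most $4\mu(\Theta)$. ∎

In the next three lemmas, (H1)–(H3) hold and the running cost is $\ell+\psi$, with $\psi\in C_b^2(\mathbb R)^{\mathbb A}$. The problem *frozen at* $n\in C[s,T]$ is obtained by writing $n(t)$ in place of $\mathbb Ex(t)$ in (1.1) and (1.2).

**Lemma 3.4.** *The cost attains its minimum over relaxed controls. Let $\pi$ be any minimizer, with mean $m$. There is $\Lambda\in H^1(s,T)$ such that $\pi$ is optimal for the problem frozen at $m$ with running cost $\ell+\psi+\Lambda(t)f$.*

**Proof.** Existence follows by the usual compactness method [6, 10, 11]. Along a minimizing sequence the means are uniformly Lipschitz. The laws of $(x,\pi_t\,dt)$ are tight, because the coefficients are bounded and $\mathbb A$ is finite. The controlled martingale problem, the identity $m=\mathbb Ex$ and the cost all pass to a subsequential limit, by continuity and (2.1). Lemma A5 realizes this limit as a relaxed control.

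For a relaxed control $\pi$ and $n\in C[s,T]$, let $\Gamma_\pi(n)$ and $J_\pi(n)$ be the mean and the cost in the problem frozen at $n$. The process $\pi$ is held fixed as $n$ varies. The standard $L^2$ estimate gives

$$
|\Gamma_\pi(n+z)(t)-\Gamma_\pi(n)(t)|^2\le C\int_s^tz^2\,dr,\qquad
|J_\pi(n+z)-J_\pi(n)|\le C\big(\|z\|_{L^2}+|z(T)|\big).\tag{3.7}
$$

The difference of the two states is also $O(\|z\|_\infty)$ in $L^4$. Since the second derivatives of the data are bounded, linearizing the state equation shows that $\Gamma_\pi$ and $J_\pi$ are Fréchet differentiable on $C[s,T]$.

Now let $\pi$ be a minimizer. The derivatives $\Gamma'$ and $J'$ at $m$ inherit the bounds (3.7). The Neumann series for $(\mathrm{Id}-\Gamma')^{-1}$ therefore converges, and the functional $\mathcal L=J'(\mathrm{Id}-\Gamma')^{-1}$ is bounded for the norm $\|z\|_{L^2}+|z(T)|$. Hence

$$
\mathcal Lz=\int_s^T\lambda z\,dt+\lambda_Tz(T)\qquad\text{for some }\lambda\in L^2(s,T),\ \lambda_T\in\mathbb R.
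$$

Let $\tilde\pi$ be another relaxed control. At time $s$, choose $\tilde\pi$ with probability $\varepsilon$ and $\pi$ otherwise. The mean of the resulting relaxed control solves

$$
m_\varepsilon=(1-\varepsilon)\Gamma_\pi(m_\varepsilon)+\varepsilon\Gamma_{\tilde\pi}(m_\varepsilon).
$$

Gronwall's lemma gives $\|m_\varepsilon-m\|_\infty=O(\varepsilon)$. Consequently

$$
m_\varepsilon-m=\varepsilon(\mathrm{Id}-\Gamma')^{-1}z+o(\varepsilon),\qquad z=\Gamma_{\tilde\pi}(m)-\Gamma_\pi(m).
$$

The cost of this control is $(1-\varepsilon)J_\pi(m_\varepsilon)+\varepsilon J_{\tilde\pi}(m_\varepsilon)$, so optimality gives

$$
J_{\tilde\pi}(m)-J_\pi(m)+\mathcal Lz\ge0.
$$

Put $\Lambda(t)=\lambda_T+\int_t^T\lambda\,dr$. Since $z(s)=0$, we have $\mathcal Lz=\int_s^T\Lambda\dot z\,dt$. Here $\dot z$ is the difference of the expected values of $f$ under the two controls, which proves the lemma. ∎

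Fix such $\pi,m,\Lambda$, and evaluate all coefficients at $y=m(t)$. Put

$$
\mathcal D=\partial_t+\tfrac12a\,\partial_{xx},\qquad \mathcal T^uV(t,x)=\int_\Theta V(t,x+g(t,x,u,\theta))\,\mu(d\theta),
$$

$$
H^u=b^uV_x+\mathcal T^uV-\mu(\Theta)V+\ell^u+\psi^u+\Lambda f^u.
$$

The Bellman equation of the frozen problem is

$$
\mathcal DV+\min_{u\in\mathbb A}H^u=0,\qquad V(T,\cdot)=h(\cdot,m(T)).\tag{3.8}
$$

For distinct $u_0,u_1\in\mathbb A$, the *tie set* is

$$
E=\{(t,x):H^{u_0}=H^{u_1}=\min_uH^u\}.
$$

Its section at time $t$ is denoted by $E_t$.

**Lemma 3.5.** *Equation (3.8) has a solution with $V,V_x$ bounded and continuous. For each $T'<T$, the derivatives $V_t,V_{xx}$ are bounded, continuous and $\frac12$-Hölder in $x$ on $[s,T']\times\mathbb R$. Moreover, $V_x\in W^{1,2}_{2,\rm loc}$. If all tie sets are Lebesgue null for every relaxed minimizer, then (F) holds.*

**Proof.** In the notation of Lemma A4, consider the map

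$$
V\mapsto P_{t,T}h+\int_t^TP_{t,r}\min_uH^u(r,\cdot)\,dr .
$$

It is a contraction for the norm $\sup e^{-M(T-t)}(|V|+|V_x|)$ when $M$ is large. For its fixed point, the source $\min_uH^u$ is bounded. The first regularity statement of Lemma A4 makes this source Hölder continuous, since $\Lambda$ is $\frac12$-Hölder. The second gives the assertions about $V_t$ and $V_{xx}$, and makes the source Lipschitz in $x$. The third gives $V_x\in W^{1,2}_{2,\rm loc}$.

By Itô's formula, the cost of a relaxed control $\tilde\pi$ in the frozen problem of Lemma 3.4 equals

$$
V(s,\zeta)+\mathbb E\int_s^T\sum_u\tilde\pi_t(u)\big(H^u-\min_vH^v\big)(t,\tilde x(t))\,dt,
$$

where $\tilde x$ is its frozen state. Let $\alpha(t,x)$ be the smallest minimizer of $u\mapsto H^u(t,x)$. By Lemma A3, the frozen equation with feedback $\alpha$ has a pathwise unique strong solution $x^\alpha$. The frozen value is therefore $V(s,\zeta)$, and $\pi_t$ is carried by the minimizers of $H^u(t,x(t))$ almost everywhere.

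Suppose the tie sets are null. Lemma 3.2 then shows that $\pi_t$ is a.e. the point mass at $\alpha(t,x(t_-))$. By uniqueness in law, $x^\alpha$ has the same law as $x$, and hence has mean $m$. Thus $x^\alpha$ solves (1.1) for the control $\alpha(t,x^\alpha(t_-))\in\mathcal U$, and this control attains the relaxed minimum.

It follows that the minimum in (1.3) is attained and that every optimal control is a relaxed minimizer. The same argument then shows that every optimal control is a feedback. ∎

**Lemma 3.6.** *Put $\chi=\mathcal T^{u_1}V-\mathcal T^{u_0}V+\delta\ell+\Lambda\,\delta f$ and*

$$
\Xi=H^{u_1}-H^{u_0}=\delta b\,V_x+\chi+\delta\psi .
$$

*Almost everywhere on $E$, we have $\Xi=\Xi_t=\Xi_x=\Xi_{xx}=0$ and*

$$
\mathcal DV_x=-\tfrac12a_xV_{xx}-H_x^{u_0},\tag{3.9}
$$

$$
\tfrac12a\,\delta\psi''=\delta b\,\big(\tfrac12a_xV_{xx}+H^{u_0}_x\big)-a\,\delta b_x\,V_{xx}-V_x\,\mathcal D\delta b-\mathcal D\chi.\tag{3.10}
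$$

**Proof.** Since $m$ is Lipschitz and $\Lambda\in H^1$, Lemma 3.5 gives $\Xi\in W^{1,2}_{2,\rm loc}$. The derivative of an absolutely continuous function vanishes a.e. on its zero set. Applying this on coordinate lines, first to $\Xi$ and then to $\Xi_x$, gives the first assertion.

For the same reason, $\partial_x\min_uH^u=H^{u_0}_x$ a.e. on $E$. Differentiating (3.8) in $x$ now gives (3.9). Finally, expand $\mathcal D\Xi=0$ and substitute (3.9) to obtain (3.10). ∎

Identity (3.10) contains no third derivative of $V$. Without jumps, $V$ can be eliminated altogether, and we obtain a criterion on the data.

**Corollary 3.1.** *Let (H1)–(H3) hold with $\mu=0$ and $\psi=0$, and let $f(t,x,y,\cdot)$ be injective for all $(t,x,y)$. For distinct $u_0,u_1$ put $\varphi=-\delta\ell/\delta f$ and*

$$
S(t,x,y,w)=\varphi_t+w\varphi_y+\partial_x\big(\tfrac12\sigma^2\varphi_x+f^{u_0}\varphi+\ell^{u_0}\big).
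$$

*If $S_x(t,\cdot,y,w)\ne0$ a.e. for every $(t,y,w)$ and every pair, then (F) holds.*

**Proof.** Put $P=V_x+\Lambda$, so that $H^u=f^uP+\ell^u$ and $P-\varphi(t,x,m(t))=\Xi/\delta f$. By Lemma 3.6, we may replace $P$ and its derivatives in (3.9) by those of $\varphi(t,x,m(t))$. This gives

$$
S(t,x,m(t),\dot m(t))=\dot\Lambda(t)\quad\text{a.e. on }E.
$$

By hypothesis, each level set of $S(t,\cdot,y,w)$ is null. Hence $|E|=0$, and Lemma 3.5 applies. ∎

For example, take $dx=u\,dt+dW$ and $\ell=\ell_0(t,x,y)+c(u)$. Then $S=\partial_x\ell_0$, so (F) holds whenever $\partial_{xx}\ell_0(t,\cdot,y)\ne0$ a.e. for all $(t,y)$.

**Proof of Theorem 3.1.** Take $u^*,G_n,c_n,K$ from Lemma 3.1. Let $\mathcal Z$ be the set of points $(t,x,m^*(t),u)$ with $t\in[s,T]$ and $u\in\{u_0,u_1\}$ such that

$$
\operatorname{sg}(u)(x-c_n)\ge-2^{-n}\quad\text{whenever }t\in G_n.
$$

This set is closed, because $m^*$ is continuous and the $G_n$ are open. By Lemma A1, it is the zero set of a nonnegative $\ell\in C_b^\infty(\mathbb R^4)$. Then (3.3) gives (a).

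Suppose $J(u)=0$. Then $m^u=m^*$, the control takes its values a.e. in $\{u_0,u_1\}$, and it satisfies (3.3) with its own state. On $G_n$ it must therefore equal $u_1$ when $x^u>c_n+2^{-n}$, and $u_0$ when $x^u<c_n-2^{-n}$. By (2.1), for a.e. $r\in G_n$,

$$
\Big|\dot m^*(r)-\int f^{u_0}\,d\rho^u_r-\int_{(c_n,\infty)}\delta f\,d\rho^u_r\Big|
\le2\|f\|_\infty\,\rho_r^u\big([c_n-2^{-n},c_n+2^{-n}]\big),\tag{3.11}
$$

where the integrands are evaluated at $(r,x,m^*(r))$. The same inequality holds for $\rho^*_r$.

Fix $t\in K$, and let $c$ be an atom of neither $\rho_t^u$ nor $\rho_t^*$. Along the subsequence given by Lemma 3.1, choose $r_n\in G_n$ at which both inequalities hold. By (2.1), the laws at time $r_n$ converge weakly to those at time $t$. Both right-hand sides therefore tend to zero. Subtracting and passing to the limit gives

$$
\int f^{u_0}\,d(\rho^u_t-\rho^*_t)+\int_{(c,\infty)}\delta f\,d(\rho^u_t-\rho^*_t)=0.
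$$

This holds for all but countably many $c$. Taking differences in $c$ shows that the signed measure $\delta f\,(\rho^u_t-\rho^*_t)$ is zero, which is (3.1). ∎

**Proof of Theorem 3.2.** By continuity and (2.1), we can choose a bounded open interval $I\ni\zeta$ and $T_1\in(s,T]$ such that:

- $\delta f$ and $\delta b$ do not vanish on $[s,T_1]\times\bar I\times\bar I$;
- $m^u(t)\in I$ and $\mathbb P(x^u(t)\notin I)\le\varepsilon/2$ for every weak control and every $t\le T_1$.

If $\delta f$ and $\delta b$ vanish nowhere, take $T_1=T$ and $I$ large. On the box above, $\delta b$ has constant sign and $b_0\le|\delta b|\le b_1$ for some positive constants $b_0,b_1$.

*Construction of the cost.* Divide $I$ into $n$ cells of length $r$. Inside each cell choose two intervals of length $w$, labelled $0$ and $1$. Let $S^i$ be the union of the intervals labelled $i$. For small $w$, we can arrange that the $w$-neighbourhoods $\hat S^0,\hat S^1$ of these sets are disjoint. Their total length is at most $6nw$.

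On a grid of mesh $\Delta$, define $\bar u(t)=u_i$ if $x^{\bar u}(\underline t)\in\hat S^i$, and $\bar u(t)=v^\tau(t)$ otherwise. Apply Theorem 3.1 to $\bar u$ with accuracy $\varepsilon'$, obtaining $u^*$, $K$ and $\ell$. The control $u^*$ is optimal. By (3.6),

$$
d(u^*,v^\tau)\le\varepsilon'+2\tau+\Delta+C\big(nw\tau^{-1/2}+\tau^{1/2}\big).\tag{3.12}
$$

Put

$$
e(t)=\sum_{i=0}^1\mathbb P\big(x^*(t)\in S^i,\ u^*(t)\ne u_i\big).
$$

On the events in this sum, either $u^*(t)\ne\bar u(t)$ or $|x^*(t)-x^{\bar u}(\underline t)|\ge w$. Hence (2.1) and (2.2) give

$$
\int_s^Te(t)\,dt\le\varepsilon'+Cw^{-2}(\varepsilon'+\Delta).\tag{3.13}
$$

*Comparison of optimal controls.* Let $u$ be any weak control with $J(u)=0$. By Theorem 3.1 and Lemma 3.3, for a.e. $t\in K\cap[s,T_1]$ the measure $|\delta b|\,\vartheta_t$ has a density $z$ on $I$ with variation at most $4\mu(\Theta)$. Since the state laws agree on $I$, we have there

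$$
-\mathbb P(u^*(t)=u_1,\ x^*(t)\in dx)\le\vartheta_t(dx)\le\mathbb P(u^*(t)=u_0,\ x^*(t)\in dx).
$$

Let $e_j$ be the contribution of the $j$-th cell to $e(t)$. In that cell, the average of $z$ over the interval labelled $0$ is at least $-b_1e_j/w$. Its average over the interval labelled $1$ is at most $b_1e_j/w$. Thus $|z|$ is bounded on the cell by its oscillation there plus $b_1e_j/w$. Summing over the cells gives

$$
|\vartheta_t|(I)\le\frac r{b_0}\Big(4\mu(\Theta)+\frac{b_1}w\,e(t)\Big).\tag{3.14}
$$

For these $t$, the joint laws of state and action under $u$ and $u^*$ differ on $I$ by $\vartheta_t$ at the action $u_1$, and by $-\vartheta_t$ at the action $u_0$. If also $t\ge s+2\tau$, Lemma 3.2 gives

$$
\begin{aligned}
\mathbb P\big(u(t)=\alpha(t,x^u(t))\big)
&\le\tfrac\varepsilon2+|\vartheta_t|(I)+\mathbb P\big(u^*(t)=\alpha(t,x^*(t))\big)\\
&\le\tfrac\varepsilon2+|\vartheta_t|(I)+\mathbb P(u^*(t)\ne v^\tau(t))+\tfrac12+C\tau^{1/4}.
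\end{aligned}
$$

The remaining times in $[s,T_1]$ have measure at most $\varepsilon'+2\tau$. Integrate and use (3.12)–(3.14). Choosing first $r$, then $\tau$, then $w$, and finally $\Delta$ and $\varepsilon'$ sufficiently small, we obtain (3.2). None of these choices depends on $u$ or $\alpha$.

Since $x^u(t)=x^u(t_-)$ almost surely, a feedback would make the left-hand side of (3.2) equal to $1$ for some $\alpha$. ∎

**Proof of Theorem 3.3.** By Lemma 3.5, it suffices to exclude tie sets of positive measure. There are finitely many pairs of actions, so we fix one.

*(a)* For a.e. fixed $t$, the right-hand side of (3.10) is $\frac12$-Hölder in $x$. Indeed, it involves only the smooth data, the Lipschitz function $\psi_x^{u_0}$, the numbers $\dot m(t),\Lambda(t),\dot\Lambda(t)$, and $V_t,V_x,V_{xx}$ evaluated at $x$ or $x+g$. So if $|E|>0$, then $\delta\psi''$ agrees with a $\frac12$-Hölder function on a set of positive measure.

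Let $B_j$ be the set of $\psi$ for which there is $R$ with

$$
\|R\|_{C^{1/2}[-j,j]}\le j,\qquad|\{x\in[-j,j]:\delta\psi''(x)=R(x)\}|\ge1/j.
$$

Property (F) holds outside $\bigcup_jB_j$. Each $B_j$ is closed, by the Arzelà–Ascoli theorem and the reverse Fatou lemma.

To see that $B_j$ has empty interior, first approximate $\psi$ by a function that is smooth near $[-j,j]$. Then add $n^{-9/4}\cos nx$ to $\psi^{u_1}$. This addition tends to zero in $C_b^2$. If the result lies in $B_j$, then $n^{-1/4}\cos nx$ agrees, on a set of measure at least $1/j$, with a function whose $C^{1/2}$ norm is bounded independently of $n$.

Within one period, the values of $\cos nx$ on that set differ by $O(n^{-1/4})$. The set therefore occupies a fraction $O(n^{-1/8})$ of each period, which is impossible for large $n$. Baire's theorem gives (a).

*(b)* Suppose $|E|>0$. Choose $t$ such that $|E_t|>0$ and the identities of Lemma 3.6 hold a.e. on $E_t$. Let the integer $j$ bound $|\Lambda(t)|$, $|\dot\Lambda(t)|$, $\|V(t,\cdot)\|_\infty$ and $\|V_t(t,\cdot)\|_\infty$. Under (H4),

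$$
\mathcal T^uV(t,x)=\int V(t,z)\,\kappa(t,x,u,z-x)\,dz,
$$

and $\kappa$ has bounded support in its last variable. The $k$-th derivatives in $x$ of $\mathcal T^uV$, $\chi$, $\mathcal D\chi$ and $\mathcal D\delta b$ at time $t$ are therefore bounded by constants depending only on $j$, $k$ and the unperturbed data.

If $\delta b=0$ on a subset of $E_t$ of positive measure, then $\delta\psi=-\chi$ on that subset. Otherwise, after increasing $j$, we have $|\delta b|\ge1/j$ on a subset of positive measure. There we solve $\Xi=\Xi_x=0$ for $V_x$ and $V_{xx}$, and substitute in (3.10). This gives

$$
\delta\psi''=A_0+A_1\,\delta\psi+A_2\,\delta\psi'+A_3\,\psi^{u_0}_x,
$$

where the $A_i$ are smooth on $\{|\delta b|>1/(2j)\}$, with derivative bounds of the same kind.

Two smooth functions that agree on a set have the same derivatives at its accumulation points. In either case, after increasing $j$ once more, there is $x_0\in[-j,j]$ such that

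$$
|\delta\psi^{(k+2)}(x_0)|\le C_{j,k}\big(1+\|\psi\|_{C_b^{k+1}}\big)\quad\text{for all }k\ge0,\tag{3.15}
$$

with $C_{j,k}$ independent of $\psi$.

For fixed $j$, the set of $\psi$ that satisfy (3.15) at some $x_0\in[-j,j]$ is closed in $C_b^\infty(\mathbb R)^{\mathbb A}$. Fix any $\psi$ and $k$, and add $n^{-k-3/2}\cos nx$ to $\psi^{u_1}$. This addition tends to zero in $C_b^{k+1}$. If the result satisfied (3.15), the inequalities of indices $k$ and $k+1$ would give

$$
|\cos^{(k+2)}(nx_0)|\le Cn^{-1/2},\qquad|\cos^{(k+3)}(nx_0)|\le Cn^{-1}.
$$

The squares of the left-hand sides sum to $1$, so this is impossible for large $n$. Since $k$ is arbitrary, the closed set has empty interior. Baire's theorem gives (b).

*(c)* Apply Corollary 3.1 to the running cost $\ell+\psi(x)$. The function $\varphi$ is unchanged, and $S_x$ becomes $S_x+\psi''$. If the criterion fails, then for some $(t,x_0,y,w)$ all derivatives in $x$ of $S_x+\psi''$ vanish at $x_0$.

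As $(p,q)$ varies, $\psi''$ runs through the solution space of a linear differential equation of order six with constant coefficients. Hence $(p,q)$ is a smooth function of $x_0$ and of the derivatives of $\psi''$ of orders $0,\dots,5$ at $x_0$. The exceptional vectors therefore lie in the image of a smooth map from $[s,T]\times\mathbb R^3$ to $\mathbb R^6$, and this image is null. ∎

**Conclusions.** Nondegenerate noise and interaction through a single expected value do not guarantee an optimal feedback in continuous time. A smooth cost can use a sparse family of time windows to read the law of the state from its mean, and can thereby force every optimal control to use more than the current state. For finitely many actions and smooth data, a generic perturbation of the cost removes this effect. Theorems 3.2 and 3.3 do not cover a controlled diffusion coefficient, and we do not know whether Theorem 3.3(b) holds without (H4).

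## Appendix

**Lemma A1** (Whitney). *Every closed subset of $\mathbb R^4$ is the zero set of a nonnegative $C_b^\infty$ function.*

**Proof.** Write the complement as a countable union of open balls. Take smooth functions $\phi_n\ge0$ that are positive exactly on these balls, and sum $2^{-n}\phi_n/\|\phi_n\|_{C_b^n}$. ∎

**Lemma A2.** *Let $W$ be a Brownian motion in some filtration, let $X$ be measurable at time $t_0$, and let $\beta$ be progressively measurable. On $[t_0,t]$, the law of $(X,\,W-W(t_0)+\int_{t_0}^\cdot\beta\,dr)$ is within $(\mathbb E\int_{t_0}^t\beta^2dr)^{1/2}$, in total variation, of the product of the law of $X$ and Wiener measure.*

**Proof.** Conditionally on $X$, apply the entropy bound of Lehec [14, Proposition 1]. The relative entropy of the joint laws is then at most $\frac12\mathbb E\int_{t_0}^t\beta^2dr$. Pinsker's inequality concludes. ∎

**Lemma A3.** *Under (H1) and (H2), the equation frozen at a continuous function has a pathwise unique strong solution for every Borel feedback. In particular, it has uniqueness in law.*

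**Proof.** Zvonkin [21] proves this for one-dimensional equations without jumps, with bounded Borel drift and a bounded, uniformly positive diffusion coefficient that is Lipschitz in $x$. Apply his theorem between the finitely many jump times, which are independent of $W$. ∎

**Lemma A4** ([12, Chapter IV]). *Let $a(t,x)$ be uniformly positive, Lipschitz in $t$ and $C_b^2$ in $x$, with uniform bounds. The evolution operators $P_{t,r}$ of $\mathcal D$ satisfy*

$$
\|\partial_xP_{t,r}\phi\|_\infty\le C(r-t)^{-1/2}\|\phi\|_\infty,\qquad\|\partial_xP_{t,r}\phi\|_\infty\le C\|\phi'\|_\infty.
$$

*Let $V=P_{t,T}h+\int_t^TP_{t,r}F(r,\cdot)\,dr$, with $h$ and $F$ bounded and continuous. Write $C^{1/4,1/2}$ for the functions that are bounded, $\frac14$-Hölder in $t$ and $\frac12$-Hölder in $x$ on every strip $[s,T']\times\mathbb R$, $T'<T$. Then $V,V_x\in C^{1/4,1/2}$. If $F\in C^{1/4,1/2}$, then $V_t,V_{xx}\in C^{1/4,1/2}$ and $\mathcal DV=-F$. If $F$ is also Lipschitz in $x$ on these strips, then $V_x\in W^{1,2}_{2,\rm loc}$.*

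**Lemma A5** ([9, Chapter XIV]). *Let $\mathbb A$ be finite, and let $L^u$ be the generator of the frozen equation with action $u$. Suppose that $x$ is càdlàg and adapted, that $\pi$ is predictable, and that*

$$
\phi(x(t))-\int_s^t\sum_u\pi_r(u)L^u\phi(r,x(r))\,dr
$$

*is a martingale for every $\phi\in C_b^\infty(\mathbb R)$. Then, on an extension of the probability space, $x$ solves the frozen equation with the relaxed control $\pi$.*
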